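\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\Reg}{\mathsf{Regret}}
\newcommand{\bmin}{b_{min}}
\newcommand{\bmax}{b_{max}}
\newcommand{\mmax}{\mu_{max}}

\begin{document}

\title{Bounding the Regret of Context-Aware Incentives for Budget-Limited Crowdsensing: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much reward does a crowdsensing platform lose by not knowing the abilities of its workers? For their off-line \textit{Context-Aware CMAB-based Incentive} (CACI) mechanism with budget $B$, Li, Chai, Yang, Hu and Duan state an explicit regret bound of order $B^{\frac{2\alpha+M}{3\alpha+M}}\ln^{\frac13}B$, where $M$ is the context dimension and $\alpha$ is the H\"older exponent. We give a short proof that compares reward per unit of payment and needs no intermediate mechanism. It establishes the rate for arbitrary contexts and bids on which the mechanism is defined. It also gives the printed constants when no baseline payment is truncated at the maximum bid, as the original proof tacitly assumes, when each context hypercube holds more workers than are hired per slot, or when the budget is large enough. Some such condition is necessary: we construct instances on which the printed inequality is false, and we correct one coefficient so that it covers them. The on-line regret bound of the same paper follows from a counting argument.
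\end{abstract}

\section{Introduction}\label{sec:intro}
Phones and vehicles carry sensors, so a platform can buy measurements from their owners. It must do so without knowing what a measurement costs each worker or how reliable that worker is. A reverse auction elicits the costs, and a \textit{Combinatorial Multi-Armed Bandit} (CMAB) algorithm can learn the reliabilities. When the crowd is large, however, the budget may not pay for even one trial per worker. The CACI mechanism of Li, Chai, Yang, Hu and Duan~\cite{Li23} therefore groups workers by context and learns one estimate per group.

The main theorem of that paper~\cite[Theorem~1]{Li23} bounds the regret of off-line CACI against a baseline auction that knows all abilities. Its proof introduces a third mechanism, which knows the group averages, and splits the regret into two parts. The first part takes a four-case comparison of marginal workers, and the second takes three further lemmas.

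That proof also has a gap. The baseline truncates its payments at the maximum bid, but the first inequality of~\cite[Appendix~C]{Li23} substitutes the untruncated payments. Truncation makes the baseline cheaper, so the substitution can understate the regret.

In this paper, we compare the two auctions directly. Each has a threshold, the highest quality-to-bid ratio among its losers. If no ability is underestimated by much, the threshold cannot drop by much. If no ability is overestimated by much, every winner returns nearly the threshold per unit of payment. It does not matter which workers win. Our contributions are the following.
\begin{itemize}
\item We prove the off-line bound from one inequality per winner and one budget calculation. Without truncation, which is the case covered by the original argument, two of its three terms are halved.
\item We handle truncation by a short geometric lemma. This gives the claimed rate with no condition on the payments, and the printed constants under any one of three conditions (Theorem~\ref{thm:main}).
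\item We show that the printed inequality fails on some instances, so that its unconditional form has no proof (Proposition~\ref{prop:counter}).
\item We derive the on-line bound~\cite[Theorem~3]{Li23} by counting hires.
\end{itemize}

Sec.~\ref{sec:related} reviews earlier work, and Sec.~\ref{sec:model} sets up the problem. Sec.~\ref{sec:baseline} bounds the reward of the baseline. Sec.~\ref{sec:offline} and Sec.~\ref{sec:online} treat the off-line and on-line mechanisms, and Sec.~\ref{sec:conclusion} concludes. The propositions are proved in the appendices.

\section{Related Work}\label{sec:related}
Truthful auctions that first explore and then commit to their estimates were analyzed by Babaioff, Sharma and Slivkins~\cite{BSS} and by Devanur and Kakade~\cite{DK}. Budget-limited versions for hiring workers appear in~\cite{Biswas,Xiao}. These mechanisms estimate each bidder separately.

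Pooling observations over a uniform grid is standard for continuum-armed bandits~\cite{Kleinberg}. It is applied to budget-limited worker selection in~\cite{Li22}, where the regret is already split at a solution that knows the group averages. More recently, Chen, Feng and Zhao~\cite{CFZ} study contextual procurement and use the stability of critical payments under a uniform estimation error. They measure welfare, from which payments cancel, so their regret bounds do not apply here.

The closest argument is that of~\cite{Li23}, and we know of no other proof of its theorem. We keep three of its ideas: Hoeffding's inequality on each hypercube, the bound on a payment by the index divided by the threshold, and the comparison of ranked ratios. All three appear in its Appendix~D, where the ranking is compared with that of the group averages. The simplification is to compare it with the true ranking at once. The treatment of truncation and rounding, and the counterexample, are our additions. No result of~\cite{Li23} is assumed, and the only outside result we use is Hoeffding's inequality~\cite{Hoeffding}.

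\section{System Model and Problem Description}\label{sec:model}
\subsection{System Model}
A platform with budget $B>1$ hires $K$ out of $N>K$ workers in each time slot. Worker $i$ has a bid $b_i\in[\bmin,\bmax]$, where $\bmin>0$, and an observed context $s_i\in[0,1]^M$. Each hire of worker $i$ yields an independent Bernoulli reward whose mean is the worker's ability $\mu_i=\mu(s_i)$. The function $\mu:[0,1]^M\to[0,1]$ has maximum $\mmax>0$ and is smooth in the following sense.

\begin{assumption}[H\"older Condition]\label{as:holder}
For some $L,\alpha>0$ and all contexts $s,s'$, we have $|\mu(s)-\mu(s')|\le L\|s-s'\|^\alpha$, with the Euclidean norm.
\end{assumption}

\subsection{Problem Formulation}
Let $R^*$ and $R$ be the sums of $\mu_i$ over all hires made by the baseline and by CACI, respectively, and let $\Reg=R^*-R$. Probabilities refer to the exploration phase of CACI, which determines $R$. Put $\gamma=\frac{2\alpha+M}{3\alpha+M}$ and
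\begin{equation}\label{eq:U}
U(c)=\frac{3(2^M\bmax\mmax)^{\frac13}}{\bmin}B^{\gamma}\ln^{\frac13}B+\frac{cLM^{\frac\alpha2}}{\bmin}B^{\gamma}+2K\mmax .
\end{equation}
Theorem~1 of~\cite{Li23} asserts that $\Reg\le U(4)$ with probability at least $1-2d^M/B^2$, where $d$ is given in (\ref{eq:params}), and hence that the regret is $\mathcal O(B^\gamma\ln^{\frac13}B)$.

\section{Baseline Mechanism}\label{sec:baseline}
Let $\rho^*$ be the $(K+1)$-th largest of the ratios $\mu_i/b_i$. The baseline selects the $K$ workers with the largest ratios, with ties broken arbitrarily. It pays each of these winners
\[
p_i^*=\min\{\mu_i/\rho^*,\ \bmax\}
\]
per slot, for as many full slots as it can afford. If $\rho^*=0$, the payment is $\bmax$. We call the payment \textit{truncated} if $\mu_i>\rho^*\bmax$.

Define
\[
\sigma=\max\Big\{\rho^*,\ \max_i\mu_i/\bmax\Big\}.
\]
Every winner satisfies $\mu_i\le\sigma p_i^*$, and the payments total at most $B$. Therefore
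\begin{equation}\label{eq:baseline}
R^*\le\sigma B,\qquad\text{where }\sigma\le\mmax/\bmin .
\end{equation}

\section{The Off-Line CACI Mechanism}\label{sec:offline}
\subsection{Mechanism Description}
The mechanism~\cite[Algorithm~3]{Li23} uses the parameters
\begin{equation}\label{eq:params}
d=\Big\lceil B^{\frac1{3\alpha+M}}\Big\rceil,\qquad
B^\#=\Big(\frac{\bmax\,d^MB^2\ln B}{\mmax^2}\Big)^{\frac13},
\end{equation}
and cuts the context space into $d^M$ hypercubes of side $1/d$.

The \textit{exploration} phase lasts $\lfloor B^\#/(K\bmax)\rfloor$ slots. Each slot visits the next $K$ hypercubes in cyclic order and hires a random worker from each at price $\bmax$. If hypercube $Q$ yields $\lambda_Q$ samples with average $\bar r_Q$, each worker $i$ in $Q$ receives the index
\[
u_i=\bar r_Q+\sqrt{\ln B/\lambda_Q}.
\]

The \textit{exploitation} phase runs the baseline on the remaining budget, with $u_i$ in place of $\mu_i$. Thus $\rho$ is the $(K+1)$-th largest of the ratios $u_i/b_i$, and a winner is paid $p_i=\min\{u_i/\rho,\bmax\}$. Since a winner has $u_i/b_i\ge\rho$,
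\begin{equation}\label{eq:pay}
\bmin\le p_i\le u_i/\rho .
\end{equation}

Exploration is defined only if every hypercube contains a worker, and a slot can visit $K$ distinct hypercubes only if $K\le d^M$. We assume both. Appendix~\ref{app:largeK} extends the analysis to slots that revisit hypercubes.

\subsection{Regret Analysis}
By Assumption~\ref{as:holder}, abilities within a hypercube differ by at most $\delta=L(\sqrt M/d)^\alpha$. Let $w\ge1$ be the least number of workers in a hypercube, and let
\[
q=\Big\lceil\big((K+1)/w\big)^{1/M}\Big\rceil\le K+1 .
\]
Truncation helps the baseline only a little, because the best worker has neighbors who are almost as good.

\begin{lemma}\label{le:cap}
We have $\sigma-\rho^*\le q^\alpha\delta/\bmax$. If no baseline payment is truncated, then $\sigma=\rho^*$.
\end{lemma}
\begin{proof}
Take a block with $\min\{q,d\}$ hypercubes along each side that contains a worker of greatest ability. It holds at least $\min\{wq^M,N\}\ge K+1$ workers and has diameter at most $q\sqrt M/d$. Each worker $j$ in it has $\mu_j/b_j\ge(\max_i\mu_i-q^\alpha\delta)/\bmax$, so $\rho^*$ obeys the same lower bound. This proves the first claim. For the second, $\mu_i\le\rho^*\bmax$ holds for the winners by hypothesis, and for the losers because $\mu_i/b_i\le\rho^*$.
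\end{proof}

\begin{theorem}\label{thm:main}
Let $c=2$ if no baseline payment is truncated, and $c=2+q^\alpha\bmin/\bmax$ otherwise. With probability at least $1-2d^M/B^2$,
\begin{equation}\label{eq:main}
\Reg\ \le\ \frac{3\mmax B^\#+cB\delta}{\bmin}+K\mmax\ \le\ U(c)-K\mmax .
\end{equation}
In particular, the regret is $\mathcal O(B^\gamma\ln^{\frac13}B)$, with a constant that depends only on $K,M,\alpha,L,\bmin,\bmax$. On the same event, $\Reg\le U(4)$ under any one of the following conditions:
\begin{itemize}
\item[(a)] no baseline payment is truncated;
\item[(b)] $q^\alpha\le2\bmax/\bmin$, which holds if every hypercube contains more than $K$ workers;
\item[(c)] $B$ exceeds a constant that depends only on $K,M,\alpha,L,\bmin,\bmax,\mmax$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\theta=B^\#/B$. We may assume $\theta<1/3$, since otherwise (\ref{eq:baseline}) gives the first inequality of (\ref{eq:main}). We may also assume $B>2$, since otherwise $1-2d^M/B^2\le0$.

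Let $n=\min_Q\lambda_Q$, and let $x=B^\#/(d^M\bmax)$ be its value before rounding. By (\ref{eq:params}), $x\theta^2\mmax^2=\ln B$, so $x\theta>3\ln2>2$. Hence
\[
n>x-K/d^M-1\ge x-2>x(1-\theta)^2,
\]
and the largest confidence radius $\epsilon=\sqrt{\ln B/n}$ satisfies
\begin{equation}\label{eq:radius}
(B-B^\#)\,\epsilon\le B\sqrt{\ln B/x}=\mmax B^\# .
\end{equation}
The key step is the following inequality, proved in Appendix~\ref{app:winner}.

\begin{proposition}\label{prop:winner}
With probability at least $1-2d^M/B^2$, every winner $i$ of the exploitation phase satisfies
\[
\frac{\mu_i}{p_i}\ge\rho^*-\frac{2(\delta+\epsilon)}{\bmin}.
\]
\end{proposition}

By Lemma~\ref{le:cap}, the right-hand side is at least $\sigma-(c\delta+2\epsilon)/\bmin$. Let $W\le K\mmax$ and $P$ be the total ability and the total payment of the winners in one slot. Exploitation lasts more than $(B-B^\#)/P-1$ slots, so
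\[
R\ge(B-B^\#)\frac WP-W\ge(B-B^\#)\Big(\sigma-\frac{c\delta+2\epsilon}{\bmin}\Big)-K\mmax .
\]
Subtracting this from (\ref{eq:baseline}) gives
\begin{equation}\label{eq:account}
\Reg\le\frac{\mmax B^\#+2(B-B^\#)\epsilon+cB\delta}{\bmin}+K\mmax ,
\end{equation}
and (\ref{eq:radius}) yields the first inequality of (\ref{eq:main}). For the second, let $y=B^{\frac1{3\alpha+M}}$, so that $y\le d\le2y$, and substitute
\begin{equation}\label{eq:subst}
\mmax B^\#=\Big(\frac d{2y}\Big)^{\frac M3}(2^M\bmax\mmax)^{\frac13}B^\gamma\ln^{\frac13}B,
\qquad B\delta\le LM^{\frac\alpha2}B^\gamma .
\end{equation}

Under (a) or (b) we have $c\le4$. For (c), once $d\ge4$ we have $d/(2y)\le2/3$, so (\ref{eq:subst}) leaves more than one eighth of the first term of (\ref{eq:U}) unused. This spare amount is a fixed multiple of $B^\gamma\ln^{\frac13}B$. Since $c\le2+(K+1)^\alpha$, it exceeds $cLM^{\frac\alpha2}B^\gamma/\bmin$ for large $B$.
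\end{proof}

Since $\Reg\le B\mmax/\bmin$ always holds, the expected regret exceeds these bounds by at most $2d^M\mmax/(B\bmin)$, which tends to zero as $B$ grows.

\subsection{Necessity of the Correction}
For $M=\alpha=w=1$, the coefficient $c$ grows linearly in $K$. The next proposition, proved in Appendix~\ref{app:counter}, shows that it must.

\begin{proposition}\label{prop:counter}
Let $M=\alpha=L=\bmax=1$ and $\bmin=1/4$. Let $B=d^4$ for an integer $d$, and let $K<d$ be even. There is an instance with one worker in each hypercube and $\mmax=K/(2d)$ such that, as $d\to\infty$ and uniformly in $K$,
\[
\Reg\ge(1-o(1))\frac{K+2}{24}B^{\frac34}
\]
with probability at least $1-2/B$. The same lower bound holds in expectation.
\end{proposition}

For fixed $K$, these parameters give $U(4)=(16+o(1))B^{3/4}$. The printed inequality therefore fails for $K=400$ and all large $d$. For odd $d$ and $K=d-1$, the regret is even linear in $B$, while $U(4)=o(B)$. Neither example conflicts with condition (c), since $\mmax$ varies with $B$ in the first and $K$ does in the second.

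\section{The On-Line CACI Mechanism}\label{sec:online}
In the on-line setting the available workers change over time, and the baseline runs the auction of Sec.~\ref{sec:baseline} anew in each slot, within the total budget $B$. Suppose $B\ge K\bmin$, since otherwise no slot is affordable. The bound of~\cite[Theorem~3]{Li23} is then $\varepsilon_0B$ plus three nonnegative terms, where
\[
\varepsilon_0=\frac{\bmax\mmax^2}{\bmin^2\mu_{min}}+\frac{\mmax}{\bmin},\qquad\mu_{min}=\min_s\mu(s).
\]
It is thus a consequence of the following statement, which involves no learning.

\begin{theorem}
Every mechanism has regret at most $\mmax B/\bmin$ against the on-line baseline.
\end{theorem}
\begin{proof}
The baseline pays at least $\bmin$ per hire, so it makes at most $B/\bmin$ hires, each of ability at most $\mmax$. The reward of any mechanism is nonnegative.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
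We have bounded the regret of off-line CACI by comparing each winner's reward per unit of payment with the threshold of the baseline. This proves the rate $\mathcal O(B^{\frac{2\alpha+M}{3\alpha+M}}\ln^{\frac13}B)$ of~\cite{Li23}, and it gives the printed constants under any of the three conditions of Theorem~\ref{thm:main}. In general the coefficient $4$ must be replaced by one that depends on $K$, because of truncated payments. The on-line bound holds for every mechanism.

\appendices

\section{Proof of Proposition~\ref{prop:winner}}\label{app:winner}
Hoeffding's inequality states that the average of $\lambda$ independent $[0,1]$-valued variables deviates from its mean by $t$ or more with probability at most $2e^{-2\lambda t^2}$. Condition on the workers drawn during exploration, and apply it to each hypercube with $t=\sqrt{\ln B/\lambda_Q}\le\epsilon$. The conditional mean of $\bar r_Q$ is within $\delta$ of the ability of every worker in $Q$. Hence, with probability at least $1-2d^M/B^2$,
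\[
\mu_i-\delta\le u_i\le\mu_i+\delta+2\epsilon\qquad\text{for all }i .
\]
At least $K+1$ workers $j$ have $\mu_j/b_j\ge\rho^*$, and each of them has $u_j/b_j\ge\rho^*-\delta/\bmin$. Thus $\rho\ge\rho^*-\delta/\bmin$. By (\ref{eq:pay}), every winner satisfies
\[
\frac{\mu_i}{p_i}\ge\frac{u_i}{p_i}-\frac{\delta+2\epsilon}{p_i}\ge\rho-\frac{\delta+2\epsilon}{\bmin}\ge\rho^*-\frac{2(\delta+\epsilon)}{\bmin},
\]
as claimed.\qed

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}
Write $K=2m$ and $\eta=B^{-2}$. Place worker $i$ at the midpoint of the $i$-th interval, for $1\le i\le d$, and set
\[
(\mu_i,b_i)=\begin{cases}
\big((m+1-i)/d,\ 1/4\big), & i\le m,\\
(\eta,\ 1/4), & m<i\le K,\\
(2\eta,\ 1), & i>K .
\end{cases}
\]
Consecutive abilities differ by at most $1/d$. Their linear interpolation, extended by constants at both ends, is therefore $1$-Lipschitz, and its maximum is $m/d$.

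The baseline selects workers $1,\dots,K$, whose total ability is $W\ge m(m+1)/(2d)$, and its threshold is $\rho^*=2\eta$. It pays $1$ to each of the first $m$ workers and $1/2$ to each of the next $m$. Hence $R^*\ge\big(\frac{2B}{3m}-1\big)W$.

For CACI, $B^\#=m^{-2/3}d^{11/3}\ln^{1/3}B$. Thus $B^\#=o(B)$, and every interval is sampled $n$ or $n+1$ times, where $n>B^\#/d-2\to\infty$. Fewer than $B$ samples are drawn. With probability at least $1-2\eta B=1-2/B$, all samples from workers $i>K$ are therefore zero. In that case
\[
u_i\le\sqrt{\ln B/n}\quad(i>K),\qquad u_i\ge\sqrt{\ln B/(n+1)}\quad(i\le K).
\]
Workers $1,\dots,K$ bid a quarter of what the others bid, so they win again, and $\rho\le\sqrt{\ln B/n}$. Each is now paid at least $\sqrt{n/(n+1)}$. Exploitation consequently earns at most $(1+o(1))BW/(2m)$. Exploration earns at most $\mmax B^\#=m^{1/3}d^{8/3}\ln^{1/3}B=o(md^3)$. Since $BW/m\ge(m+1)d^3/2$, we obtain
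\[
\Reg\ge\Big(\frac23-\frac12-o(1)\Big)\frac{BW}{m}\ge(1-o(1))\frac{K+2}{24}B^{\frac34}.
\]
Finally, $\Reg\ge-4B$ always holds, so the exceptional event contributes at least $-8$ to the expectation.\qed

\section{Extension to $K>d^M$}\label{app:largeK}
If $K>d^M$, an exploration slot revisits hypercubes. Assume that each visit yields its own sample, and that $B^\#\ge K\bmax$, since otherwise nothing is explored. The proof of Theorem~\ref{thm:main} used $K\le d^M$ only to bound the rounding loss in $n$. If that loss is ignored by taking $n\ge x$, as in the proof of~\cite[Lemma~3]{Li23}, our proof applies verbatim. We now show that, with rounding included, the first inequality of (\ref{eq:main}) holds with $10/3$ in place of $3$.

As before, we may assume $\theta<3/10$ and $B>2$, so that $x\theta\ge(\ln B)/\theta>2.3$. Exploration spends $\tau B^\#$ for some $\tau\in(1/2,1]$. On this interval $\tau^2(2-\tau\theta)\ge\tau^2(2-0.3\tau)>0.46$, so $x\theta\tau^2(2-\tau\theta)>1$. It follows that
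\[
n>\tau x-1>\tau x(1-\tau\theta)^2,\qquad\text{and hence}\qquad(B-\tau B^\#)\,\epsilon\le\mmax B^\#/\sqrt\tau .
\]
The derivation of (\ref{eq:account}) is valid with the actual expense $\tau B^\#$ in place of $B^\#$. It gives the coefficient $\tau+2/\sqrt\tau\le\frac12+2\sqrt2<\frac{10}3$.

Since $\frac{10}3(\frac23)^{1/3}<3$, (\ref{eq:subst}) shows that the bounds $U(c)-K\mmax$ and $U(4)$ of Theorem~\ref{thm:main} are unchanged when $d\ge4$. When $K>d^M$ and $d\le3$, we obtain them with rounding included only with the leading $3$ of (\ref{eq:U}) replaced by $10/3$.

\end{document}
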